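\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{A Short Regret Analysis of Context-Aware Tree Search for MOOC Course Recommendation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recommender for Massive Open Online Courses (MOOCs) must search a very large catalogue for students with different backgrounds. Hou, Zhou, Wang, Yu, Hu and Wu proposed the Reformational Hierarchical Tree (RHT) algorithm for this task, and their main theorem is a sublinear regret bound. Their proof follows the standard analysis of hierarchical optimistic optimization, whose main work is to estimate how often each suboptimal node is visited. We prove the theorem without this estimate. The index of a node already contains the rewards collected below it, so optimism at the last visit to the node bounds the regret of its whole subtree. The proof consists of one lemma, which needs a one-sided tail bound along the optimal paths, and one summation. It allows arbitrary context sequences and also gives a smaller exponent.
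\end{abstract}

\section{Introduction}

Course recommendation on a MOOC platform can be modeled as a contextual bandit problem. A student arrives with a vector of features, the platform offers a course, and the student's rating is the reward. The RHT algorithm of Hou \emph{et al.} \cite{Hou} cuts the context space into equal sub-hypercubes and grows a binary tree of course regions in each one. Their main result \cite[Theorem 1]{Hou} bounds its expected regret after $T$ rounds by
\begin{equation}\label{eq:main}
O\Big(L_X^{\frac{d_X}{D}}\;T^{\frac{d_X+\alpha(d_C+2)}{D}}\,(\ln T)^{\frac{\alpha}{D}}\Big),
\end{equation}
where $D=d_X+\alpha(d_C+3)$. Here $d_X$ and $d_C$ are the context and course dimensions, and $L_X$ and $\alpha$ describe the smoothness of the reward in the context.

The long part of their proof bounds the expected number of visits to a suboptimal node. It decomposes the event of a visit, introduces a threshold on the number of samples, and proves two deviation bounds, one for optimal nodes and one for suboptimal nodes. The visit counts are then multiplied by the worst loss in each region, and three classes of nodes are summed separately.

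However, the counts are only a means of estimating the reward lost below a node, and the algorithm stores that reward in the node's index. If the index is optimistic at the last visit, then rearranging its definition bounds the loss of all earlier visits. This bound involves the width of the node. We apply it where the width is either negligible or at most half the gap of every course below. The widths then add up to half the regret plus a small term, and that half moves to the left-hand side.

The contributions of this paper are the following.
\begin{itemize}
\item We give a complete short proof of (\ref{eq:main}) for the same algorithm. It uses no bound on visit counts, no sample threshold and no concentration at suboptimal nodes. Its only outside tool is Hoeffding's lemma.
\item The proof covers every exploration constant $k_2\ge1$, as in \cite{Hou}. It does not need i.i.d. contexts, and it uses smoothness in the course only at the optimum.
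\item For $d_C\ge1$, the same argument gives (\ref{eq:main}) with $d_C-1$ in place of $d_C$.
\end{itemize}

Two details of \cite{Hou} must be made precise for (\ref{eq:main}) to hold: the lower bound on the size of a region, and the slicing number. For both we take the meaning on which the proof in \cite{Hou} relies. Appendix A shows that the bound fails under the literal alternatives.

Section II discusses earlier analyses. Section III gives the model. Section IV recalls the algorithm and proves the theorem, and Section V concludes.

\section{Related Works}

Analyses of optimistic tree search fall into two groups. The first treats algorithms in which a node averages all the rewards in its subtree. Coquelin and Munos \cite{CM} studied such algorithms through two-sided confidence intervals and visit counts. The closest work to ours is the analysis of hierarchical optimistic optimization (HOO) by Bubeck \emph{et al.} \cite{HOO}. RHT runs a fixed-horizon HOO in each sub-hypercube, and \cite{Hou} adapts their proof. Later variants \cite{Sen,Musavi,LD} keep its pattern, and it is the simplest earlier route to (\ref{eq:main}) that we know. Grill \emph{et al.} \cite{POO} proposed assuming smoothness only in the regions that contain the optimum. Shang \emph{et al.} \cite{Shang} pointed out that the guarantee for HOO was not known under this assumption; see also \cite{Sen}.

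The second group uses other algorithms. The methods of \cite{HCT,Shang,Li} sample one point of a node repeatedly before splitting it, while those of \cite{Slivkins,Wang} refine the joint space of contexts and arms. Their selection rules allow the loss to be bounded round by round. These arguments do not apply directly to RHT, which plays a new node in every round.

Several of our ingredients are borrowed. The propagation of optimism along a path, and the cut of the tree below the near-optimal nodes, come from \cite{HOO}. Bounding a learner's realized regret when it is selected is the idea of regret balancing \cite{Balance}; here a subtree plays the part of the learner. Allowing slack in the optimism so that the tail probabilities become summable is a device from \cite[Chapter 8]{LS}. Bounding the regret by a fraction of itself is known as self-bounding \cite{ZS}. Our contribution is to combine these so that the visit-count analysis is no longer needed. Table I compares the proofs.

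\begin{table}[t]
\caption{Comparison of Proof Ingredients}
\centering
\begin{tabular}{l|c|c}
\toprule
Ingredient & \cite{Hou,HOO} & Here\\
\midrule
Lower tail bound at optimal nodes & Yes & Yes\\
Count of near-optimal regions & Yes & Yes\\
Upper tail bound at suboptimal nodes & Yes & No\\
Event decomposition with a sample threshold & Yes & No\\
Expected visits to suboptimal nodes & Yes & No\\
Worst loss in a region without the optimum & Yes & No\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}

We use the model of \cite{Hou} and keep the numbering of its assumptions.

\subsection{System Model}

Fix a horizon $T\ge3$. In round $t$ the system sees a context $x_t\in[0,1]^{d_X}$, recommends a course $c_t\in\cC$, and receives a reward $r_t\in[0,1]$. Let $\cF_t$ be generated by everything that happens before $r_t$ is revealed, including $x_t$ and $c_t$. We assume $\EE[r_t\mid\cF_t]=f(x_t,c_t)$ for an unknown function $f$ with values in $[0,1]$. The contexts are otherwise arbitrary.

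Put $\xi_t=f(x_t,c_t)-r_t$. We use the Hoeffding--Azuma inequality in the following form. If each $I_t\in\{0,1\}$ is $\cF_t$-measurable and $\sum_t I_t\le j$, then for $a>0$,
\begin{equation}\label{eq:HA}
\PP\Big\{\sum\nolimits_t I_t\xi_t\ge a\Big\}\le e^{-2a^2/j}.
\end{equation}
Indeed, Hoeffding's lemma \cite{Hoeffding} gives $\EE[e^{\lambda\xi_t}\mid\cF_t]\le e^{\lambda^2/8}$. Hence $\exp\big(\sum_tI_t(\lambda\xi_t-\lambda^2/8)\big)$ has mean at most $1$, and Markov's inequality with $\lambda=4a/j$ gives (\ref{eq:HA}).

\subsection{Context Model}

The context dissimilarity of \cite{Hou} serves to bound the change in mean reward, so we state its assumption in those terms.

\begin{assumption}
There are $L_X,\alpha>0$ such that $|f(x,c)-f(x',c)|\le L_X\|x-x'\|^\alpha$ for all $x,x',c$, where the norm is Euclidean.
\end{assumption}

Given a slicing number $n_T$, divide the context space into $n_T^{d_X}$ sub-hypercubes of side $1/n_T$. Let $P_t$ be the one containing $x_t$. For a sub-hypercube $P$ with center $x^P$, write $f^P(c)=f(x^P,c)$. Then for all $x\in P$ and $c\in\cC$,
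\begin{equation}\label{eq:delta}
|f(x,c)-f^P(c)|\le\delta:=L_X\big(\sqrt{d_X}/n_T\big)^\alpha .
\end{equation}
Let $c^{P*}$ be a maximizer of $f^P$ and $f^{P*}$ its value. The \emph{gap} of a course is $\Delta^P(c)=f^{P*}-f^P(c)\ge0$.

\subsection{Course Set Model}

Each $P$ has its own infinite binary tree. A node $v$ carries a region $\cN_v\subseteq\cC$. The root carries $\cC$, and the regions of two siblings partition that of their parent. Fix $k_1>0$ and $m\in(0,1)$. The \emph{width} of a node $v$ of depth $h$ is $w_v=k_1m^h$. Balls and diameters in the tree of $P$ refer to a dissimilarity $D_C^P\ge0$ with $D_C^P(c,c)=0$.

\begin{assumption}
There is $\theta\ge1$ such that every region $\cN_v$ has diameter at most $w_v$ and contains a ball of radius $w_v/\theta$.
\end{assumption}

In \cite{Hou} the second condition is printed as a lower bound on the diameter, but it is used to assign one packing ball to each region. We state it in that form, as in \cite[Assumption A1]{HOO}.

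\begin{assumption}
For all $P$ and all courses $c,c'$,
\[
\Delta^P(c)\le\Delta^P(c')+\max\{\Delta^P(c'),D_C^P(c,c')\}.
\]
\end{assumption}

Let $\phi_h^P$ be the set of \emph{near-optimal} nodes of depth $h$ in the tree of $P$, meaning those with
\[
\inf\nolimits_{c\in\cN_v}\Delta^P(c)\le2(w_v+\delta).
\]

\begin{assumption}
There are constants $K_0>0$ and $d_C\ge0$, independent of $P$, $h$ and $n_T$, such that the union of the regions in $\phi_h^P$ contains at most $K_0\rho^{-d_C}$ disjoint balls of radius $\rho=k_1m^h/\theta$ whenever $k_1m^h>\delta$.
\end{assumption}

We need only two consequences of Assumptions 2--4. Taking $c'=c^{P*}$ shows that, for a node $u$ in the tree of $P$,
\begin{equation}\label{eq:local}
\Delta^P(c)\le w_u\quad\text{if }c,c^{P*}\in\cN_u.
\end{equation}
Since the regions of one depth are disjoint and each contains a ball, we also have, with $K=K_0\theta^{d_C}$,
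\begin{equation}\label{eq:count}
|\phi_h^P|\le K(k_1m^h)^{-d_C}\quad\text{if }k_1m^h>\delta.
\end{equation}

\subsection{The Regret}

The \emph{loss} of round $t$ is $y_t=f^{P_t*}-r_t\in[-1,1]$, and the regret is $R(T)=\sum_{t=1}^Ty_t$. Its expectation is the quantity bounded in \cite{Hou}. Write $\Delta_t=\Delta^{P_t}(c_t)$. By (\ref{eq:delta}) we have $\EE[y_t\mid\cF_t]\ge\Delta_t-\delta$, so
\begin{equation}\label{eq:gaps}
\EE\Big[\sum\nolimits_t\Delta_t\Big]\le\EE[R(T)]+\delta T.
\end{equation}

\section{Reformational Hierarchical Tree}

\subsection{The Recommendation Algorithm}

Fix $k_2\ge1$ and put $\ell=k_2\ln T$. In round $t$, RHT follows a path in the tree of $P_t$, and we say that the round \emph{visits} the nodes of this path. Let $T_v(t)$ be the number of visits to $v$ before round $t$, and let $\hat\mu_v(t)$ be their average reward.

A non-root node $v$ is \emph{unexplored} if $T_v(t)=0$, and then $B_v(t)=E_v(t)=+\infty$. Otherwise its \emph{Bound} and \emph{Estimation} are
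\begin{align}
B_v(t)&=\hat\mu_v(t)+\sqrt{\ell/T_v(t)}+w_v+\delta,\label{eq:B}\\
E_v(t)&=\min\big\{B_v(t),\max\{E_{v'}(t),E_{v''}(t)\}\big\},\label{eq:E}
\end{align}
where $v'$ and $v''$ are its children.

The path starts at the root, repeatedly moves to a child with the larger Estimation, and stops at the first unexplored node. The course $c_t$ is drawn from the region of that node. Neither the law of this draw nor the tie-breaking rule matters below. Note that each node is the endpoint of at most one path.

\subsection{Regret Analysis of RHT}

We first show that visited nodes are optimistic up to $\delta$.

\begin{lemma}\label{lem:opt}
There is an event $\cG$ with $\PP(\cG^c)\le n_T^{d_X}/(2T\delta^2)$ on which
\[
B_v(t)\ge f^{P_t*}-\delta
\]
for every $t\le T$ and every non-root node $v$ visited in round $t$.
\end{lemma}

\begin{proof}
Call a node $u$ in the tree of $P$ \emph{optimal} if $c^{P*}\in\cN_u$ and its depth lies in $\{1,\dots,T\}$. There are $n_T^{d_X}T$ optimal nodes in all. Let $S_{u,j}$ be the sum of $\xi_t$ over the first $j$ visits to $u$, or over all its visits if there are fewer. Let $\cG$ be the event that
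\[
S_{u,j}\le\sqrt{\ell j}+j\delta\quad\text{for all optimal $u$ and all }j\ge1.
\]
By (\ref{eq:HA}) and $k_2\ge1$, each of these inequalities fails with probability at most $T^{-2}e^{-2j\delta^2}$. Since $\sum_{j\ge1}e^{-2j\delta^2}\le1/(2\delta^2)$, the union bound gives the stated probability.

By (\ref{eq:delta}) and (\ref{eq:local}), every visit to an optimal node $u$ has conditional mean reward at least $f^{P*}-w_u-\delta$. So on $\cG$, whenever $T_u(t)=j\ge1$,
\[
B_u(t)\ge f^{P*}+\big(\sqrt{\ell j}-S_{u,j}\big)/j\ge f^{P*}-\delta .
\]
At the start of any round $t\le T$, the optimal node of depth $T$ is unexplored. Induction upward from it, using (\ref{eq:E}), gives $E_u(t)\ge f^{P*}-\delta$ for every optimal $u$. The child chosen at the root therefore has Estimation at least $f^{P_t*}-\delta$. By (\ref{eq:E}), the Estimation never decreases along the chosen path, and $B_v(t)\ge E_v(t)$.
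\end{proof}

Below, implied constants depend only on $k_1$, $k_2$, $m$, $K$, $d_X$, $d_C$ and $\alpha$.

\begin{theorem}\label{thm:main}
Under Assumptions 1--4, for every slicing number the regret of RHT satisfies
\begin{equation}\label{eq:anyn}
\EE[R(T)]=O\big(\delta T+n_T^{d_X}\delta^{-d_C-2}\ln T\big).
\end{equation}
In particular, let $D=d_X+\alpha(d_C+3)$, let $T$ be large enough that $L_X^{d_C+3}T\ge\ln T$, and take
\begin{equation}\label{eq:n}
n_T=\Big\lceil\big(L_X^{d_C+3}\,T/\ln T\big)^{1/D}\Big\rceil .
\end{equation}
Then
\[
\EE[R(T)]=O\Big(L_X^{\frac{d_X}{D}}\;T^{\frac{d_X+\alpha(d_C+2)}{D}}\,(\ln T)^{\frac{\alpha}{D}}\Big).
\]
\end{theorem}

\begin{proof}
Let $\cI$ consist of the roots and the near-optimal nodes of width greater than $\delta$, taken over all the trees. This set is deterministic and finite. It is closed under taking parents, because a parent has a larger region and a larger width. An \emph{exit} is a node outside $\cI$ whose parent is in $\cI$. There are at most $2|\cI|$ exits. Every path either ends in $\cI$, which happens in at most $|\cI|$ rounds, or visits exactly one exit.

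An exit $v$ either has $w_v\le\delta$ or is not near-optimal. In the second case all its courses have gap greater than $2w_v$. In both cases,
\begin{equation}\label{eq:width}
w_v\le\delta+\tfrac12\Delta_t\quad\text{whenever round $t$ visits $v$}.
\end{equation}

Suppose that $\cG$ holds and that an exit $v$ is visited $j+1\ge2$ times, the last time in round $s$. The total loss of the first $j$ visits is exactly $j(f^{P_s*}-\hat\mu_v(s))$. Lemma~\ref{lem:opt}, the definition (\ref{eq:B}) and the AM--GM inequality give
\begin{align*}
j\big(f^{P_s*}-\hat\mu_v(s)\big)&\le j(w_v+2\delta)+\sqrt{\ell j}\\
&\le j(w_v+3\delta)+\frac{\ell}{4\delta}.
\end{align*}
The last visit loses at most $1$, so by (\ref{eq:width}),
\[
\sum_{t\text{ visits }v}y_t\le1+\frac{\ell}{4\delta}+\sum_{t\text{ visits }v}\Big(4\delta+\frac{\Delta_t}{2}\Big).
\]
This also holds if $v$ is visited at most once. Summing over the exits and adding the rounds that end in $\cI$, we obtain on $\cG$
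\[
R(T)\le|\cI|\Big(3+\frac{\ell}{2\delta}\Big)+4\delta T+\frac12\sum_{t=1}^T\Delta_t .
\]
The right-hand side is always nonnegative, and $R(T)\le T$ off $\cG$. Take expectations, apply (\ref{eq:gaps}) and the bound on $\PP(\cG^c)$, and move $\frac12\EE[R(T)]$ to the left. This yields
\begin{equation}\label{eq:key}
\EE[R(T)]\le9\delta T+|\cI|\Big(6+\frac{\ell}{\delta}\Big)+\frac{n_T^{d_X}}{\delta^2}.
\end{equation}

It remains to substitute. We may assume $\delta\le1$, since otherwise (\ref{eq:anyn}) follows from $R(T)\le T$. By (\ref{eq:count}),
\begin{equation}\label{eq:size}
|\cI|\le n_T^{d_X}\Big(1+K\sum_{h:\,k_1m^h>\delta}(k_1m^h)^{-d_C}\Big).
\end{equation}
Each summand is at most $k_1(k_1m^h)^{-d_C-1}$, so the sum is at most $k_1\delta^{-d_C-1}/(1-m)$. With (\ref{eq:key}), this proves (\ref{eq:anyn}).

For the choice (\ref{eq:n}), the ratio of the second term of (\ref{eq:anyn}) to the first is of order $n_T^DL_X^{-d_C-3}(\ln T)/T=O(1)$. Moreover $\delta=O\big(L_X^{d_X/D}(\ln T/T)^{\alpha/D}\big)$. Hence $\EE[R(T)]=O(\delta T)$ is the stated bound.
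\end{proof}

\emph{Remark 1:}
We estimated (\ref{eq:size}) loosely in order to cover all $d_C\ge0$ at once. If $d_C\ge1$, the geometric sum is $O(\delta^{-d_C})$, and (\ref{eq:key}) gives
\[
\EE[R(T)]=O\big(\delta T+n_T^{d_X}\delta^{-d_C-1}\ln T\big).
\]
Theorem~\ref{thm:main} therefore holds with $d_C-1$ in place of $d_C$ throughout, including in $D$ and (\ref{eq:n}). For $\alpha=1$ the exponent of $T$ becomes $(d_X+d_C+1)/(d_X+d_C+2)$, which is the familiar one for Lipschitz contextual bandits \cite{Slivkins}.

\emph{Remark 2:}
By (\ref{eq:delta}), competing with $\sup_cf(x_t,c)$ instead of $f^{P_t*}$ adds at most $\delta T$, so the same bounds hold against each student's own best course. Also, Assumptions 2--4 entered only through (\ref{eq:local}) and (\ref{eq:count}), which are metric-free conditions of the kind proposed in \cite{POO}. The proof uses the fixed-horizon index (\ref{eq:B}), and we make no claim about the anytime version of HOO.

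\section{Conclusion}

We have proved the regret bound for RHT from one optimism lemma. Reading the index of each exit at its last visit bounds the loss below that exit, and the widths of the exits are absorbed into the regret. This removes the analysis of visit counts, weakens the hypotheses and improves the exponent. The distributed-storage results of \cite{Hou} are separate statements and are not treated here.

\section*{Appendix A\\ Two Details of the Original Statement}

The following examples explain our formulation. They are not used in the proof.

\emph{Size of the regions.}
Suppose that Assumption 2 only bounded diameters from both sides, and that Assumption 4 only bounded a covering number. Take a constant context, $d_X=\alpha=L_X=1$ and $\cC=[0,1]^5$. Let $f(x,c)=g(c)$, where $g:\cC\to[0,1]$ is $1$-Lipschitz in the supremum norm. Bisect the coordinates cyclically and put $m=2^{-1/5}$, so that all sides of a region of depth $h$ lie in $[m^h/2,2m^h]$. Writing $c^{(1)}$ for the first coordinate, define
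\[
D_C^P(c,b)=\max\{|g(c)-g(b)|,\,|c^{(1)}-b^{(1)}|\}.
\]
The diameter bounds hold with $k_1=2$ and $\theta=4$, and Assumptions 1 and 3 hold. The map $c\mapsto(g(c),c^{(1)})$ into the unit square shows that $O(\rho^{-2})$ balls of radius $\rho\le1$ cover $\cC$, uniformly in $g$. With $d_C=2$, the bound (\ref{eq:main}) would be $O(T^{5/6}(\ln T)^{1/6})$ for all such $g$. But every algorithm has worst-case regret $\Omega(T^{(p+1)/(p+2)})$ over $1$-Lipschitz mean rewards on $[0,1]^p$ \cite{BSY}, which here is $\Omega(T^{6/7})$. So the geometric assumptions must control the number of regions, as in (\ref{eq:count}).

\emph{Slicing number.}
The proof in \cite{Hou} chooses $n_T$ by equating the two terms of (\ref{eq:anyn}), and (\ref{eq:n}) solves that equation up to a constant. The solution printed there is $(T/\ln T)^{\alpha/D}$. For $\alpha=1$ and fixed $L_X$ it has the same order as (\ref{eq:n}), and (\ref{eq:anyn}) gives the claimed rate for it too. For $\alpha<1$ it is too small. If $f(x,c)=\|x\|_\infty^\alpha$ and every $x_t$ is $0$, then $\EE[R(T)]=T(2n_T)^{-\alpha}$. The printed value makes this of order $T(\ln T/T)^{\alpha^2/D}$, which exceeds (\ref{eq:main}).

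\end{document}
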